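# Smoothed Exchange Methods for Affine Min-Max Programs Are Polynomial Exactly When the Kernel Has a Polynomial Tail

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when smoothing the maximal function makes the exchange (Remez-type) method efficient. The programs have $n$ variables, a compact convex domain, and affine functions with values in $[0,1]$. The smoothing is a separable penalty whose multiplier function, or kernel, $w$ is convex and decays at least as fast as that of the logarithmic barrier. An index is added only when it violates the smoothed model. We prove that some choice of the smoothing parameter reaches accuracy $\varepsilon$ with a number of indices polynomial in $n$ and $1/\varepsilon$ if and only if $w(s)\ge s^{-q}$ for some $q$ and all large $s$. The entropic regularization fails this test. With most violated indices and any choice of its parameter $p$, it can need $2^{\Omega(1/\varepsilon)}$ indices in dimension $O(\varepsilon^{-3})$. Under the published rule $p\ge(\ln m)^2$, where $m$ counts the indices, it can need $2^{\Omega(\sqrt n)}$ indices at a fixed accuracy. In contrast, a relaxed version that allows repeated indices and keeps $p=1$ needs only $O((n/\varepsilon)\ln(n/\varepsilon))$.

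**Keywords**— Min-max Programs, Exchange Methods, Entropic Regularization, Penalty and Barrier Functions, Iteration Complexity.

## 1. INTRODUCTION

This paper is concerned with the continuous min-max program

$$(P)\qquad \min_{x\in X}F(x),\qquad F(x)=\max_{t\in T}f(t,x),\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex, $T$ is compact, and $f$ is continuous. We assume that every $f(t,\cdot)$ is affine and that $0\le f\le1$ on $T\times X$. Such a program is called an *instance*. We write $\alpha^*$ for the optimal value and call $F(x)-\alpha^*$ the *error* of $x$.

The exchange method, also known as the Remez-type or cutting plane method, replaces $T$ by a finite set $T_m=\{t_1,\dots,t_m\}$. It minimizes $F^m(x)=\max_{i\le m}f(t_i,x)$ and adds a violated index; see Kelley (1960) and Blankenship & Falk (1976). Its iterates can be very unstable. An example of Nemirovski (Nesterov, 2004, Section 3.3) forces exponentially many iterations by choosing badly among the minimizers of $F^m$.

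Sheu & Lin (2004) and Lin et al. (2012) minimize instead the entropic regularization

$$F_p^m(x)=\frac1p\ln\sum_{i=1}^m\exp\{pf(t_i,x)\},\qquad 0\le F_p^m(x)-F^m(x)\le\frac{\ln m}{p}.\tag{2}$$

They add an index when its value exceeds $F_p^m$ at the current point. Lin et al. keep $p\ge(\ln m)^2$, so that the error term in (2) vanishes. They prove that any index violated by a fixed tolerance suffices for finite termination, and they report shorter running times than for the unsmoothed method. Their proof uses compactness and does not bound the number of indices. There is reason to hope for a good bound, since every old index exerts a force on the minimizer of (2) and so removes the freedom used in Nemirovski's example.

The exponential is only one possible smoothing. Others are studied by Ben-Tal & Teboulle (1989), Polak et al. (1992) and Chen & Mangasarian (1995). Auslender et al. (2009) prove convergence of Remez-type methods for general classes of penalties, and Bigi & Tomassini (2026) combine exact penalties with adaptive discretization. Bounds polynomial in $n$ and $1/\varepsilon$ are known for cutting plane methods built on the logarithmic barrier (Nesterov, 1995; Goffin et al., 1996; Luo et al., 1999). To our knowledge, it was not known whether the entropic method has such a bound, or which property of a smoothing decides the matter.

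We show that the deciding property is the size of the multiplier given to an index with a large slack. For the kernels $w$ of Definition 1, which describe this multiplier, we obtain three results.

1. The smoothed exchange method is polynomial in $n$ and $1/\varepsilon$ if and only if $w$ has a polynomial tail (Theorem 11). The positive half uses a fixed parameter and arbitrary violated indices. The negative half holds for most violated indices, a suitable first index, and every sequence of parameters.
2. With $p\ge(\ln m)^2$, the entropic method can need $2^{\Omega(\sqrt n)}$ most violated indices to reach a fixed accuracy, even when $X$ is a cube (Theorem 12).
3. The entropic method becomes polynomial if indices may be repeated and $p$ is kept small. For $p_m=1+c\ln m$, this version is polynomial when $0\le c<1$, and can need $2^{\Omega(\sqrt n)}$ indices when $c\ge252$ (Theorems 6 and 12).

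We count indices and assume that the subproblems are solved exactly. The lower bounds concern these methods, not the program (1), for which methods such as that of Vaidya (1996) need fewer cuts than any bound proved here. The upper bounds use a determinant estimate familiar from the barrier literature above and from online learning. In particular, the proof of Theorem 6 adapts the follow-the-leader analysis of Hazan et al. (2007). The examples use geometrically graded costs in the tradition of Klee & Minty (1972), together with the codes of Gilbert (1952).

Section 2 gives the algorithm for a general kernel and its iteration bound. Section 3 treats the relaxed entropic version and semi-infinite constraints. Section 4 constructs the worst-case examples and completes the classification.

## 2. A SMOOTHED EXCHANGE ALGORITHM AND ITS ITERATION BOUND

**Definition 1.**

*A kernel is a continuous convex function $w:[0,\infty)\to[0,1]$ with $w(0)=1$ and $w(s)\le1/(1+s)$. It has a polynomial tail if there is a $q\ge1$ such that $w(s)\ge s^{-q}$ for all sufficiently large $s$.*

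A kernel is nonincreasing, and it is strictly decreasing where it is positive. We extend it by $w(s)=1-s$ for $s<0$ and put $\varphi(s)=-\int_0^sw$. Then $\varphi$ is differentiable, convex and nonincreasing, and it is strictly convex where $w>0$. For $p>0$ we consider the subproblem

$$(P_{m,p})\qquad\min_{x\in X,\ \alpha\in\mathbb R}\ G(x,\alpha)=\alpha+\frac1p\sum_{i=1}^m\varphi\big(p(\alpha-f(t_i,x))\big).\tag{3}$$

The *slack* of $t_i$ is $s_i=\alpha-f(t_i,x)$, and its *multiplier* is $\lambda_i=w(ps_i)$.

**Proposition 2.**

*The subproblem (3) has a solution. At every solution,*

$$\sum_i\lambda_i=1,\qquad s_i\ge0\ \ (i\le m),\qquad \alpha-\sum_i\lambda_is_i\le\alpha^*.\tag{4}$$

**Proof.**

The derivative $\partial G/\partial\alpha=1-\sum_i\lambda_i$ is negative for $\alpha<0$ and positive for $\alpha>1+m/p$. Hence a solution exists, and its multipliers sum to one. In particular $\lambda_i\le1$, so $s_i\ge0$. Since $\nabla_xG=\sum_i\lambda_i\nabla_xf(t_i,x)$, the point $x$ minimizes the affine function $\sum_i\lambda_if(t_i,\cdot)$ on $X$. This function lies below $F$, which gives the last inequality. ■

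For $w(s)=e^{-s}$, the equation $\sum_i\lambda_i=1$ says that $\alpha=F_p^m(x)$, and then $G=F_p^m(x)+(1-m)/p$. Thus (3) is the entropic subproblem. Up to a shift of $\alpha$ and a rescaling of $p$, the other usual choices are as follows.

| Smoothing | Kernel $w(s)$ | Polynomial tail |
|---|---|---|
| Logarithmic barrier | $(1+s)^{-1}$ | yes |
| Inverse barrier | $(1+s)^{-2}$ | yes |
| Entropic regularization | $e^{-s}$ | no |
| Logistic penalty | $2/(1+e^{2s})$ | no |
| Quadratic penalty | $\max\{1-s,0\}$ | no |

**Algorithm 1**

**Initial** Given a kernel $w$, a tolerance $\gamma\ge0$ and $t_1\in T$. Let $m=1$.

**Step 1.** Choose $p>0$ and find a solution $(x,\alpha)$ of $(P_{m,p})$.

**Step 2.** If some $t\in T$ has $f(t,x)>\alpha+\gamma$, let $t_{m+1}$ be such an index, set $m=m+1$, and go to Step 1.

**Step 3.** Otherwise, either return $x$ and STOP, or go to Step 1 to try another $p$.

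For $w(s)=e^{-s}$, this scheme contains Algorithms 1 and 2 of Lin et al. (2012) applied to (1). A run uses *most violated indices* if each $t_{m+1}$ maximizes $f(\cdot,x)$ over $T$. When $p$ is fixed, Step 3 always stops.

Both upper bounds rest on the following form of the determinant estimate. In a space of small dimension, few steps can change the new function much while changing the old ones little.

**Lemma 3.**

*Let $a_1,\dots,a_M,d_1,\dots,d_{M-1}\in\mathbb R^k$ satisfy $|a_i^{\top}d_m|\le R$ for all $i,m$, where $R>0$. Put $b_m=a_{m+1}^{\top}d_m$ and $E_m=\sum_{i\le m}(a_i^{\top}d_m)^2$. For every $\eta>0$,*

$$\sum_{m=1}^{M-1}\frac{b_m^2}{b_m^2+E_m+\eta}\le k\ln\Big(1+\frac{MR^2}{\eta}\Big).$$

**Proof.**

After projecting the $d_m$, we may assume that the $a_i$ span the space. Put

$$A_0=\frac{\eta}{MR^2}\sum_{i\le M}a_ia_i^{\top},\qquad A_m=A_0+\sum_{i\le m}a_ia_i^{\top},\qquad g_m=a_{m+1}^{\top}A_m^{-1}a_{m+1}.$$

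The Cauchy–Schwarz inequality gives $b_m^2\le g_m\,d_m^{\top}A_md_m\le g_m(E_m+\eta)$. Hence the $m$th summand is at most

$$\frac{g_m}{1+g_m}\le\ln(1+g_m)=\ln\frac{\det A_{m+1}}{\det A_m}.$$

The sum is at most $\ln(\det A_M/\det A_0)$, and $A_M=(1+MR^2/\eta)A_0$. ■

**Proposition 4.**

*Let $0<\varepsilon\le1/2$, $p>0$, and let $M\ge2$ be an integer. Put $\kappa=-p\,w'(2p)$, using the right derivative, and $\Lambda=(n+1)\ln(1+9M/\varepsilon^2)$. Suppose that $\kappa>0$ and*

$$M\,w(p\varepsilon)\le\varepsilon,\qquad M-1>2\Lambda+\frac1\varepsilon\sqrt{\frac{6\Lambda}{\kappa}}.\tag{5}$$

*Then Algorithm 1, with this fixed $p$ and $\gamma=\varepsilon$, stops with $m<M$ and error at most $4\varepsilon$.*

**Proof.**

Let $z_m=(x_m,\alpha_m)$ be the solution computed with $m\le M$ indices. If all its slacks exceeded $\varepsilon$, its multipliers would sum to at most $\varepsilon<1$. Hence $0\le\alpha_m\le3/2$, and $s_i(z_m)\in[0,2]$ for $i\le m$. Separating the slacks below and above $\varepsilon$ gives

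$$\sum_i\lambda_is_i\le\varepsilon+2Mw(p\varepsilon)\le3\varepsilon.$$

If the algorithm stops at $z_m$, then $F(x_m)\le\alpha_m+\varepsilon\le\alpha^*+4\varepsilon$ by (4).

Suppose that it reaches $m=M$. Let $a_i\in\mathbb R^{n+1}$ be the gradient of the affine function $s_i(z)$, and put $d_m=z_{m+1}-z_m$. Then $|a_i^{\top}d_m|\le3$ for all $i,m$. Also $b_m>\varepsilon$, because $s_{m+1}(z_m)<-\varepsilon$ and $s_{m+1}(z_{m+1})\ge0$.

The point $z_m$ minimizes

$$H_m(z)=\alpha+\sum_{i\le m}\int_{s_i(z)}^2w(pu)\,du,$$

which differs from $G$ by a constant. As a function of $s_i\in[0,2]$, each integral is nonnegative. It is also $\kappa$-strongly convex there, because $w$ is convex. The first-order condition at $z_m$ therefore gives

$$H_{m+1}(z_{m+1})\ge H_m(z_{m+1})\ge H_m(z_m)+\frac\kappa2E_m.$$

We have $H_1(z_1)\ge0$. Evaluating $H_M$ at a point with $\alpha=2$ gives $H_M(z_M)\le2+Mw(p)\le3$. Thus $\sum_mE_m\le6/\kappa$.

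Apply Lemma 3 with $R=3$ and $\eta=\varepsilon^2$. By the Cauchy–Schwarz inequality,

$$(M-1)^2\le\sum_m\frac{\varepsilon^2}{2\varepsilon^2+E_m}\cdot\sum_m\Big(2+\frac{E_m}{\varepsilon^2}\Big)\le\Lambda\Big(2(M-1)+\frac6{\kappa\varepsilon^2}\Big).$$

This contradicts the second inequality in (5). ■

The two requirements in (5) compete. Accuracy asks for a large $p$, while the curvature $\kappa$ asks for a small one. A polynomial tail allows both.

**Theorem 5.**

*Let $w$ have a polynomial tail. For every $n$ and $0<\varepsilon\le1/2$ there is a $p$ with the following property. On every instance with $n$ variables, and for every choice of violated indices, Algorithm 1 with this fixed $p$ and $\gamma=\varepsilon$ stops with error at most $4\varepsilon$ and $m\le(n/\varepsilon)^{C_w}$. Here $C_w$ depends only on $w$.*

*For $w(s)=(1+s)^{-q}$ with fixed $q\ge1$, one can achieve $m=O\big(n\varepsilon^{-q-3}\ln(n/\varepsilon)\big)$.*

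**Proof.**

Let $w(s)\ge s^{-q}$ for $s\ge s_1$. Put $A=2/\varepsilon$ and $Y=Cn^2A^{4q+4}$, where $C\ge\max\{1,s_1\}$ is a large constant depending on $w$. Let $J$ be the least integer with $A^J\ge Y$. Some $s\in\{A^J,\dots,A^{2J-1}\}$ satisfies

$$w(As)\ge A^{-2q}w(s),$$

since otherwise $w(A^{2J})<(A^{2J})^{-q}$. Set $\omega=w(s)$, $p=s/\varepsilon$ and $M=\lfloor\varepsilon/\omega\rfloor$. The first inequality in (5) holds, and

$$\varepsilon Y\le\varepsilon/\omega\le s^q\le(AY)^{2q}.\tag{6}$$

In particular $\Lambda=O(n\ln Y)$, with a constant depending only on $q$.

To bound $\kappa$, put $u=2/w(2p)$. Then $u>2p$ and $w(u)\le w(2p)/2$. By convexity,

$$-w'(2p)\ge\frac{w(2p)-w(u)}{u-2p}\ge\frac{w(2p)^2}{4}.$$

Since $2p=As$, we get $\kappa\ge YA^{-4q}\omega^2/(4\varepsilon)$. Consequently

$$\frac1\varepsilon\sqrt{\frac{6\Lambda}\kappa}\le\frac\varepsilon\omega\sqrt{\frac{3\Lambda}{Cn^2A}}.$$

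For large $C$, uniformly in $n$ and $\varepsilon$, the last square root is at most $1/2$, and $2\Lambda+2<\varepsilon Y/2$. Hence (5) holds. Proposition 4 and (6) give the first assertion.

For $w(s)=(1+s)^{-q}$, take $M=\lceil Cn\varepsilon^{-q-3}\ln(n/\varepsilon)\rceil$ and $p=(M/\varepsilon)^{1/q}/\varepsilon$. Then $w(p\varepsilon)\le\varepsilon/M$ and

$$\kappa\ge3^{-q-1}p^{-q}=3^{-q-1}\varepsilon^{q+1}/M.$$

Again (5) holds for large $C$. ■

## 3. A RELAXED VERSION

Algorithm 1 cannot use the entropic regularization with a small $p$ for long. Once $\ln m\ge p$, we have $F_p^m\ge1$, and no index is ever violated. This section removes that obstruction by two changes.

First, an index may be added more than once, and it is then counted with its multiplicity in (2). Secondly, violation is measured against the best known upper bound instead of $F_p^m$. As in the relaxed version of Lin et al. (2012), the search only has to find an index above a threshold or report that none exists.

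**Algorithm 2**

**Initial** Given $\gamma>0$, parameters $1\le p_1\le p_2\le\cdots$, an index $t_1\in T$ and a point $\hat x\in X$. Let $m=1$ and $U=1$.

**Step 1.** Find a minimizer $x_m$ of $F_{p_m}^m$ on $X$. Put $L_m=F_{p_m}^m(x_m)-(\ln m)/p_m$.

**Step 2.** If $U-L_m\le2\gamma$, return $\hat x$ and STOP.

**Step 3.** While no $t\in T$ satisfies $f(t,x_m)\ge U-\gamma$, set $\hat x=x_m$ and $U=U-\gamma$.

**Step 4.** Let $t_{m+1}$ be any index, new or old, with $f(t_{m+1},x_m)\ge U-\gamma$. Set $m=m+1$ and go to Step 1.

The inequality $F(\hat x)\le U$ holds throughout. In particular, Step 3 lowers $U$ at most $1/\gamma$ times in a whole run.

**Theorem 6.**

*Whenever Algorithm 2 reaches Step 2 with $m=M\ge2$,*

$$L_M\le\alpha^*\le F(\hat x)\le U\le L_M+\gamma+\frac{6n\,e^{p_M}\ln(1+M^2)}{M}.\tag{7}$$

*For $\gamma\le1/2$ and $p_m\equiv1$, it therefore stops with error at most $2\gamma$ after $O((n/\gamma)\ln(n/\gamma))$ indices. For $p_m=1+c\ln m$ with fixed $0\le c<1$, the number of indices is polynomial in $n$ and $1/\gamma$.*

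**Proof.**

By (2), $L_M\le\min_XF^M\le\alpha^*$. Also $L_M\ge0$, since $f\ge0$. Put $\zeta=\min_{m<M}f(t_{m+1},x_m)$. As $U$ never increases, $U\le\zeta+\gamma$. It remains to bound $\zeta-L_M$.

Let $h_p(v)=(e^{pv}-1)/p=\int_0^ve^{pu}\,du$. This function is nondecreasing in $p$ for every real $v$, and $h_p(v)\ge v$. Put $\kappa=p_Me^{-p_M}\le1$. For $1\le p\le p_M$ and $v\ge-1$ we have $h_p''(v)\ge\kappa$. The point $x_m$ minimizes

$$H_m(x)=\sum_{i\le m}h_{p_m}\big(f(t_i,x)-\zeta\big).$$

Use Lemma 3 with $a_i=\nabla_xf(t_i,\cdot)$, $d_m=x_{m+1}-x_m$, $R=1$ and $\eta=1/M$. Its summands $r_m$ have sum at most $\Lambda=n\ln(1+M^2)$. Since $f(t_{m+1},x_m)\ge\zeta$,

$$H_{m+1}(x_{m+1})\ge H_m(x_{m+1})+f(t_{m+1},x_{m+1})-\zeta\ge H_m(x_m)+\frac\kappa2E_m+b_m.\tag{8}$$

From $|b_m|\le1$ we obtain

$$|b_m|\le\sqrt{r_m(|b_m|+E_m+\eta)}\le\frac{r_m}\kappa+\frac\kappa4(|b_m|+E_m+\eta),$$

and hence $|b_m|\le2r_m/\kappa+\frac\kappa2(E_m+\eta)$. Summing (8) and using $H_1(x_1)\ge-1$ gives

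$$H_M(x_M)\ge-\frac32-\frac{2\Lambda}\kappa.$$

On the other hand, $H_M(x_M)=Mh_{p_M}(L_M-\zeta)$. Since $\frac32p_M\le\Lambda e^{p_M}$, it follows that

$$e^{p_M(L_M-\zeta)}\ge1-\delta,\qquad\delta=3\Lambda e^{p_M}/M.$$

If $\delta\le1/2$, then $\zeta-L_M\le-\ln(1-\delta)\le2\delta$. Otherwise $\zeta-L_M\le1<2\delta$. This proves (7), and the two bounds on the number of indices follow. ■

Thus the algorithm converges with $p=1$, although the error term in (2) tends to infinity.

Theorems 5 and 6 also cover affine semi-infinite constraints $g(s,x)\le0$, $s\in S$, under a Slater condition. Suppose that $S$ is compact, $g$ is continuous, $|g|\le1$, and $g(s,\bar x)\le-\sigma<0$ for some $\bar x\in X$ and all $s$. Let $\alpha^*_S$ be the constrained optimal value, and put $V(x)=\max\{0,\max_sg(s,x)\}$.

The point $(\sigma x+V(x)\bar x)/(\sigma+V(x))$ is feasible, so $\alpha_S^*\le F(x)+V(x)/\sigma$. Hence $F+2V/\sigma$ has minimum $\alpha_S^*$. Any point within $\varepsilon$ of this minimum satisfies $V(x)\le\sigma\varepsilon$ and $|F(x)-\alpha_S^*|\le\varepsilon$. Finally, $F+2V/\sigma$ is the maximum of affine functions indexed by $T\cup(T\times S)$, with values in an interval of length $1+4/\sigma$. After rescaling, it is an instance of (1).

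## 4. WORST-CASE EXAMPLES

We construct instances on which the algorithm visits every node of a large tree in depth-first order. Each node contributes one function. Adding this function writes a short code for the node into the variables, which switches on the functions of its children. It also switches off the functions below its preceding sibling.

A function that is switched off has a large slack. If the kernel decays quickly, it no longer influences the iterate, and the same variables can be used again. Auxiliary variables $y$ fix the multipliers of the remaining functions, so that one construction serves all kernels.

**Problem 7.**

Take an ordered rooted tree of height $K$ in which each node has at most $B\ge2$ children. Let $\nu_0$ be the root, and let $\nu_1,\dots,\nu_N$ ($N\ge2$) be the other nodes in depth-first order, with parents before children. A node of depth $j$ that is the $i$th child of its parent belongs to the *block* $(j,i)$. Fix $0<\tau\le1/4$, and put $\rho=\tau/(100B)$ and $D=\lceil8\ln N\rceil$.

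By Hoeffding's inequality, at most a fraction $e^{-D/8}\le1/N$ of the binary words of length $D$ lie within distance $D/4$ of a given word. We can therefore choose $N$ words greedily, any two of which agree in at most $3D/4$ places. Their graphs give sets $Q_\nu\subset\{1,\dots,D\}\times\{0,1\}$, one for each non-root node, with

$$|Q_\nu|=D,\qquad|Q_\nu\cap Q_{\nu'}|\le3D/4\quad(\nu\ne\nu').\tag{9}$$

For each block $(j,i)$, $j\le K$, $i\le B$, introduce a variable $y_{ji}$ and variables $\xi_{jia}$, $a\in\{1,\dots,D\}\times\{0,1\}$. There are two further variables $u,v$. Thus

$$x=(\xi,y,u,v)\in X=[0,1]^n,\qquad n=KB(2D+1)+2.$$

For $\nu$ in block $(j,i)$, put $\mu_\nu=\frac1D\sum_{a\in Q_\nu}\xi_{jia}$. Put $\mu_{\nu_0}=1$. For a node $\pi$, let $\pi^+$ be its next sibling, with $\mu_{\pi^+}=0$ if there is none.

The index set is $T=\{+,-,\nu_1,\dots,\nu_N,\infty\}$, and the first index is $t_1=+$. For $\nu=\nu_k$ in block $(j,i)$ with parent $\pi$, put $\theta_\nu=2-k/(N+1)$ and

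$$\ell_\nu=\tau\theta_\nu(1-\mu_\nu)-8(1-\mu_\pi)-2\mu_{\pi^+}-y_{ji}.\tag{10}$$

The remaining functions, and a cost common to all indices, are

$$\ell_\pm=\pm3\tau(2u-1),\qquad\ell_\infty=\tau\Big(1-\frac v2\Big),\qquad c(x)=\rho v+\sum_{j,i}\rho^j\Big(y_{ji}+\frac\tau{2D}\sum_a\xi_{jia}\Big).$$

Finally, $f(t,x)=(11+\ell_t(x)+c(x))/12$. Since $-11\le\ell_t\le3\tau$ and $0\le c\le\tau/4$, this is an instance.

Put $\bar p=p/12$ and substitute $\alpha=(11+c(x)+\beta)/12$. The subproblem (3) becomes the minimization of

$$\bar G(x,\beta)=c(x)+\beta+\frac1{\bar p}\sum_{t\in T_m}\varphi\big(\bar p(\beta-\ell_t(x))\big),\tag{11}$$

with multipliers $\lambda_t=w(\bar p(\beta-\ell_t(x)))$. For $m=1$ its solution has $x=0$, where the unique most violated index is $-$. Define $s_0>0$ by $w(s_0)=1/2$.

**Proposition 8.**

*In Problem 7, the following hold for every kernel and every $p>0$.*

*(a) If $\infty\notin T_m$, every solution of the subproblem has error at least $\tau/48$. Moreover, $\min_XF^m\le\alpha^*-\tau/48$.*

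*(b) If $+,-\in T_m$ and Step 2 of Algorithm 1 adds an index, then $\bar p>s_0/(2\tau)$.*

**Proof.**

(a) The variable $v$ enters (11) only through $\rho v$. Every solution therefore has $v=0$ and $12F(x)\ge11+\tau$. At a point with all $y_{ji}=1$, $u=1/2$ and $v=1$, we have $\ell_\infty=\tau/2$ and all other $\ell_t\le0$. Hence

$$12\alpha^*\le11+3\tau/4,\qquad12\min_XF^m\le11+\tau/4.$$

Also $12\alpha^*\ge11+\tau/2$, because $\ell_\infty\ge\tau/2$ everywhere. Both claims follow.

(b) By (4), the added index lies outside $T_m$, so $\beta<2\tau$. The arguments $\bar p(\beta-\ell_\pm)$ are nonnegative and have mean $\bar p\beta$. Convexity gives $w(\bar p\beta)\le(\lambda_++\lambda_-)/2\le1/2$. Thus $\bar p\beta\ge s_0$. ■

By (a), it suffices to delay the index $\infty$. By (b), an iteration with a small parameter adds nothing. The next proposition describes the iterations with a large parameter.

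**Proposition 9.**

*Let $T_m=\{+,-,\nu_1,\dots,\nu_k\}$ with $0\le k<N$, and let $h$ be the largest depth of $\nu_0,\dots,\nu_k$. Suppose that*

$$k\,w(\bar p)\le\rho^h/10.\tag{12}$$

*Then (11) has a unique minimizer, and at this minimizer $\nu_{k+1}$ is the unique most violated index.*

**Proof.**

We construct a point and verify the optimality conditions. The *path* consists of $\nu_k$ and its ancestors. Call a node of $T_m$ *open* if its parent is on the path, and *closed* otherwise. The open nodes are the non-root nodes of the path and their earlier siblings. They belong to distinct blocks.

*Choice of $\xi,u,v$.* In the block of an open node $\nu$, let $\xi$ be the indicator of $Q_\nu$. In all other blocks let $\xi=0$. Put $u=1/2$ and $v=0$.

If $\pi$ is on the path, then $\mu_\pi=1$ and $\mu_{\pi^+}=0$. If $\pi$ is open but not on the path, then $\pi^+$ is open, so $\mu_{\pi^+}=1$. For every other $\pi$, (9) gives $\mu_\pi\le3/4$. Hence, for all $y$,

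$$\ell_\nu=-y_{ji}\ \text{ if $\nu$ is open and in block }(j,i),\qquad\ell_\nu\le2\tau-2\le-1\ \text{ if $\nu$ is closed}.\tag{13}$$

*Choice of $y,\beta$.* Minimize (11) over $(y,\beta)$ with the other variables fixed. As in Proposition 2, the multipliers sum to one and $\beta\ge\ell_\pm=0$. Every node with $\ell_\nu\le-1$ thus has multiplier at most $w(\bar p)$. The total multiplier of such nodes at depth $j$ is at most $\rho^j/10$. This follows from (12) for $j\le h$, and $T_m$ has no nodes of larger depth.

Let $\Gamma_{ji}$ be the total multiplier of the nodes of $T_m$ in block $(j,i)$. Then

$$\partial\bar G/\partial y_{ji}=\rho^j-\Gamma_{ji}.$$

If $y_{ji}=1$, all these nodes have $\ell_\nu\le-1$ by (13). The derivative is then positive, contrary to minimality. Therefore $y_{ji}<1$, and

$$\Gamma_{ji}\le\rho^j\quad\text{for every block}.\tag{14}$$

It follows that $\lambda_+=\lambda_-\ge\frac12\big(1-B\sum_{j\ge1}\rho^j\big)>\rho$.

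In a block without an open node, $\Gamma_{ji}\le\rho^j/10$. The derivative is positive there, and $y_{ji}=0$. In the block of an open node $\nu$, the value $y_{ji}=0$ would give $\lambda_\nu=\lambda_+>\rho$, contrary to (14). So $0<y_{ji}<1$ and $\Gamma_{ji}=\rho^j$, which gives

$$\lambda_\nu\ge0.9\,\rho^j\quad\text{for every open node $\nu$ of depth }j.\tag{15}$$

*Optimality in $\xi,u,v$.* By (10),

$$D\frac{\partial\bar G}{\partial\xi_{jia}}=\frac{\tau\rho^j}2-\tau\sum_\nu\theta_\nu\lambda_\nu+R,\tag{16}$$

where the sum runs over the nodes of $T_m$ in block $(j,i)$ with $a\in Q_\nu$. The term $R$ collects the contributions of the nodes of depth $j+1$. By (14), $|R|\le8B\rho^{j+1}=0.08\,\tau\rho^j$.

If $\xi_{jia}=1$, the sum contains an open node. By (15), the right side of (16) is at most $(0.5-0.9+0.08)\tau\rho^j<0$. If $\xi_{jia}=0$, the sum contains only closed nodes, and the right side is at least $(0.5-0.2-0.08)\tau\rho^j>0$. Also $\partial\bar G/\partial u=0$ and $\partial\bar G/\partial v=\rho>0$. Since $\bar G$ is convex, our point is a global minimizer.

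*Uniqueness.* Any other minimizer agrees with ours in every coordinate with a nonzero derivative. Along the segment between the two, $\bar G$ is constant, so each of its convex summands is affine. Since $\varphi$ is strictly convex where $w>0$, the quantity $\beta-\ell_t$ is constant on this segment for $t=\pm$ and for every open node. This determines $\beta$, $u$ and the remaining $y_{ji}$.

*The next index.* All indices in $T_m$ have $\ell_t\le0$, and $\ell_\infty=\tau$. The node $\nu=\nu_{k+1}$ is the first child of $\nu_k$ or the next sibling of a node on the path. Its parent is therefore on the path, and its block contains no open node. Thus $\ell_\nu=\tau\theta_\nu>\tau$. Every later node $\nu'$ has $\ell_{\nu'}\le\tau\theta_{\nu'}<\tau\theta_\nu$. ■

We first apply these propositions without any restriction on the parameters.

**Theorem 10.**

*Let $w$ be a kernel, and let $B\ge4$ and $K\ge1$ be integers with*

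$$w(s_0B/2)\le B^{-9K}.\tag{17}$$

*There are an instance on a cube of dimension $n\le30K^2B\ln B$ and a first index with the following property. In every run of Algorithm 1 with most violated indices, whatever values of $p$ and $\gamma$ are used, every iterate with $m\le B^K$ has error at least $1/(48B)$.*

**Proof.**

Use Problem 7 with the complete $B$-ary tree of height $K$ and $\tau=1/B$. Then $B^K\le N\le2B^K$ and $D\le8K\ln B+7$, which gives the bound on $n$.

The first index added is $-$. At each later addition, Proposition 8(b) and (17) give $w(\bar p)\le B^{-9K}$. Since $B^6\ge2000$,

$$N\,w(\bar p)\le2B^{-8K}\le(100B^2)^{-K}/10=\rho^K/10.$$

So (12) holds. By induction and Proposition 9, the nodes are added in the order $\nu_1,\nu_2,\dots$. In particular, $\infty\notin T_m$ for $m\le N+2$, and Proposition 8(a) applies. ■

For the entropic kernel, $w(s_0B/2)=2^{-B/2}$. For large $B$ we may take $K=\lfloor B/(18\log_2B)\rfloor$, so that $B^K\ge2^{B/18}/B$. Hence every rule for choosing $p$ can need $2^{\Omega(1/\varepsilon)}$ indices in dimension $O(\varepsilon^{-3})$.

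For $w(s)=(1+s)^{-q}$ with $q\ge10$, condition (17) holds with $K=\lfloor q/10\rfloor$ for all large $B$. The linear growth in $q$ of the exponent for these kernels in Theorem 5 is therefore unavoidable. We can now complete the classification.

**Theorem 11.**

*For a kernel $w$, the following are equivalent.*

*(i) The kernel has a polynomial tail.*

*(ii) There is a polynomial $\Pi$ such that, for every $n$ and $0<\varepsilon<1$, some fixed $p$ and $\gamma$ make Algorithm 1 stop with error at most $\varepsilon$ and $m\le\Pi(n,1/\varepsilon)$, on every instance with $n$ variables and for every choice of indices.*

*(iii) There is a polynomial $\Pi$ such that, for every instance, first index and $0<\varepsilon<1$, some run of Algorithm 1 with most violated indices reaches an iterate of error at most $\varepsilon$ with $m\le\Pi(n,1/\varepsilon)$.*

**Proof.**

Theorem 5 shows that (i) implies (ii), and (ii) clearly implies (iii).

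Suppose that (i) fails, and fix $K$. There are arbitrarily large $s$ with $w(s)<s^{-10K}$. For such an $s$, large enough, $B=\lceil2s/s_0\rceil$ satisfies (17). Theorem 10 gives instances with $n\le30K^2B\ln B$ that need more than $B^K$ indices for $\varepsilon=1/(49B)$. Taking $K$ larger than the degree of $\Pi$ and letting $B\to\infty$ contradicts (iii). ■

In Theorem 10 the accuracy shrinks as the example grows. For the usual parameter rules, the method is already slow at a fixed accuracy. To see this, we use a tree whose depth grows gradually, as $p$ does.

**Theorem 12.**

*For every $K\ge1$ and each of the cases below, there are an instance on a cube of dimension $n\le104K^2$ and a first index such that, in every run with most violated indices, all iterates with $m\le2^{K+1}$ have error at least $\varepsilon_0$.*

*(a) Algorithm 1 with any kernel, provided that $w(p/12)\le m^{-21}$ whenever an index is added with $m\ge2$. Here $\varepsilon_0=1/192$.*

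*(b) Algorithm 2 with $p_m\ge252\ln m$. Here $\varepsilon_0=1/192$, and the algorithm does not stop during these iterations if $2\gamma<\varepsilon_0$.*

*(c) Algorithm 1 with the entropic kernel and $p\ge(\ln m)^2$. Here $\varepsilon_0=2^{-23}$.*

**Proof.**

Take a chain of nodes $\pi_0,\dots,\pi_K$, with root $\pi_0$. For $s<K$, the first child of $\pi_s$ is the root of a complete binary tree of height $s$, and the second child is $\pi_{s+1}$. This tree has $B=2$, height $2K-1$ and $N=2^{K+1}-2$. In Problem 7 we get $D\le13K$ and $n\le104K^2$.

The subtree attached to $\pi_s$ and the node $\pi_{s+1}$ are preceded by $2^{s+1}-2$ non-root nodes, and their depths are at most $2s+1$. Hence, for $k\ge1$ and $m=k+2$, the depth in Proposition 9 satisfies $h\le2\log_2m-1$. Since $\rho=\tau/200$, condition (12) follows from

$$w(\bar p)\le m^{-1-2\log_2(200/\tau)}.\tag{18}$$

For $k=0$, (12) is automatic.

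In cases (a) and (b), take $\tau=1/4$. Then $1+2\log_2800<21$, so (18) holds.

In case (c), take $\tau=2^{-17}$. At every addition with $m\ge2$, Proposition 8(b) gives $\bar p>2^{16}\ln2$, while the parameter rule gives $\bar p\ge(\ln m)^2/12$. The geometric mean of these two bounds exceeds $61\ln m$. Since $1+2\log_2(200/\tau)<51$, (18) holds again.

In each case, induction with Proposition 9 shows that the indices enter in the order $+,-,\nu_1,\dots,\nu_N$. Proposition 8(a) gives the error bound. In case (b) it also gives $L_m\le\alpha^*-\varepsilon_0\le U-\varepsilon_0$, which prevents stopping. ■

Averaging the iterates does not help in these examples, because they all have $v=0$. The examples can also be placed on $T=[0,1]$ by interpolating linearly between the finitely many indices. This changes neither $F$ nor the unique maximizers used above.

## 5. CONCLUSION

For affine min-max programs and the kernels of Definition 1, smoothing makes the exchange method polynomial exactly when the kernel has a polynomial tail. The entropic kernel discounts slack indices too quickly, and no rule for updating $p$ repairs this within Algorithm 1. Two changes do repair it. One may use a barrier kernel, or one may allow repeated indices and keep $p$ bounded, as in Algorithm 2. Neither change requires most violated indices or exponentials of large arguments.

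Two questions remain open. For Algorithm 2 with $p_m=1+c\ln m$, we have not settled the range $1\le c<252$. For the entropic Algorithm 1, we do not know whether some rule outside Theorem 12 is polynomial in $n$ at each fixed accuracy, although Theorem 10 excludes a bound polynomial in both $n$ and $1/\varepsilon$.

## REFERENCES

1. Auslender, A., Goberna, M.A. and López, M.A. (2009). Penalty and smoothing methods for convex semi-infinite programming. *Mathematics of Operations Research*, 34(2): 303-319.
2. Ben-Tal, A. and Teboulle, M. (1989). A smoothing technique for nondifferentiable optimization problems. In Dolecki, S., editor, *Optimization*, Lecture Notes in Mathematics 1405, Springer, Berlin, 1-11.
3. Bigi, G. and Tomassini, R. (2026). Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization. arXiv:2611.03920.
4. Blankenship, J.W. and Falk, J.E. (1976). Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19(2): 261-281.
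5. Chen, C.-H. and Mangasarian, O.L. (1995). Smoothing methods for convex inequalities and linear complementarity problems. *Mathematical Programming*, 71(1): 51-69.
6. Gilbert, E.N. (1952). A comparison of signalling alphabets. *Bell System Technical Journal*, 31(3): 504-522.
7. Goffin, J.-L., Luo, Z.-Q. and Ye, Y. (1996). Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6(3): 638-652.
8. Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69: 169-192.
9. Kelley, J.E. (1960). The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4): 703-712.
10. Klee, V. and Minty, G.J. (1972). How good is the simplex algorithm? In Shisha, O., editor, *Inequalities III*, Academic Press, New York, 159-175.
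11. Lin, J.-Y., Wu, S.-Y. and Sheu, R.-L. (2012). Continuous min-max programs with semi-infinite constraints. *International Journal of Operations Research*, 9(1): 12-26.
12. Luo, Z.-Q., Roos, C. and Terlaky, T. (1999). Complexity analysis of logarithmic barrier decomposition methods for semi-infinite linear programming. *Applied Numerical Mathematics*, 29(3): 379-394.
13. Nesterov, Yu. (1995). Complexity estimates of some cutting plane methods based on the analytic barrier. *Mathematical Programming*, 69: 149-176.
14. Nesterov, Yu. (2004). *Introductory Lectures on Convex Optimization*, Kluwer Academic Publishers, Boston, MA.
15. Polak, E., Higgins, J.E. and Mayne, D.Q. (1992). A barrier function method for minimax problems. *Mathematical Programming*, 54(2): 155-176.
16. Sheu, R.-L. and Lin, J.-Y. (2004). Solving continuous min-max problems by an iterative entropic regularization method. *Journal of Optimization Theory and Applications*, 121(3): 597-612.
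17. Vaidya, P.M. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73(3): 291-341.
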